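# The computational cost of tempering in Bayesian sparse reduced rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what prediction error a Markov chain can reach in polynomial time in a Gaussian regression with $n$ observations, $p$ predictors, $q$ responses and known error covariance, when the coefficient matrix has rank $r$, $s$ nonzero rows and polynomially bounded norm. For designs with well conditioned sparse submatrices and $1/2\le\alpha\le1$, we construct a prior for which a local chain on the $\alpha$-fractional posterior, followed by singular value thresholding, has squared prediction error of order
$$r(q+s)+s\{(1-\alpha)q+(q\log p)^{1/2}+\log p\}.$$
No minimum signal strength is needed. For $\alpha=1$ and $s\le r\min(n,p)^{1/2}$, this rate is optimal up to logarithms among all polynomial-time estimators, assuming the bipartite planted clique conjecture, polynomially related dimensions and a spectral bound on the design.

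For orthonormal designs we prove, without any conjecture, that the term $(1-\alpha)sq$ is unavoidable up to logarithms for local chains started at the empty model. This holds for every variable selection prior that gives that model inverse polynomial mass and excludes models larger than $p/s$. A fixed amount of tempering can therefore cost a factor of nearly $q^{1/2}$. We also exhibit cases where the Gibbs sampler for the horseshoe factorization prior has mixing time exponential in a power of $q$.

**Short title:** The cost of tempering

## 1 Introduction

A regression with many responses and many predictors becomes manageable when its coefficient matrix has both low rank and few nonzero rows. Under standard design conditions, the minimax squared prediction error is then of order
$$r(q+s)+s\log(ep/s) \tag{1}$$
(Bunea et al., 2012; She, 2017; Ma et al., 2020). This can be far smaller than the rate $s(q+\log p)$ of the group lasso (Lounici et al., 2011) or the rate $r\{q+\min(n,p)\}$ of rank selection (Bunea et al., 2011). The estimators known to attain (1) uniformly solve combinatorial problems, however. Fast methods come close to (1) when the nonzero singular values are large enough (Ma et al., 2020; Yu et al., 2020). Without such a condition, the best polynomial-time guarantees that we know for correlated designs are the two rates that use one structure each.

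Chakraborty, Bhattacharya & Mallick (2020), henceforth CBM, proposed a Bayesian way around the combinatorial search. They factor the coefficient matrix, place horseshoe priors on one factor, run a Gibbs sampler with cheap iterations, and post-process its output. For fixed $q$ they establish near-minimax concentration of the fractional posterior, in which the likelihood is raised to a power $\alpha<1$. Tempering is attractive because prior concentration alone then yields a rate, and a fixed $\alpha$ enters that rate only through a constant (Bhattacharya et al., 2019). CBM accordingly treat it as a device for simplifying proofs. Their work leaves two questions open: whether a sampler can deliver the benefit of both structures in reasonable time, and whether $\alpha$ matters for this.

For a single response, Yang et al. (2016) proved rapid mixing of a variable selection chain under a condition separating influential from negligible coefficients. Liu et al. (2024) showed that a chain can be useful for inference without mixing, and asked whether such chains can be computationally optimal in block models and related problems. In the other direction, bottlenecks slow down local chains in planted problems (Jerrum, 1992; Ben Arous et al., 2023; Chen et al., 2023, 2024) and in nonlinear regression (Bandeira et al., 2023).

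In this article we answer both questions for Gaussian errors with known covariance. To illustrate the answers, take an orthonormal design with $r=1$, $s=q$ and $n=p=q^3$. Up to logarithms, the best worst-case errors are as follows.

| Procedure | Error | Basis of the lower bound |
|---|---|---|
| Unlimited computation | $q$ | Known rate (1) |
| Any polynomial-time estimator | $q^{3/2}$ | Theorem 4, under the bipartite planted clique conjecture |
| Polynomial-time local chain, standard posterior | $q^{3/2}$ | Theorem 2 |
| Polynomial-time local chain, fixed $\alpha\in[1/2,1)$ | $q^2$ | Theorem 2 |

In the last two rows, the chain starts at the empty model and the estimate is either supported on a visited model or an average of the draws. The prior may be any variable selection prior on models of size at most $q^2$ that gives the empty model inverse polynomial mass.

The upper bounds in the last three rows come from Theorem 1, which allows any rank, $p\gg n$, and correlated designs with bounded sparse eigenvalues. It uses a slab whose variance is far below the noise level when $q\gg\log p$. Such a slab lets the standard posterior detect a predictor before the direction of its effect has been learned. Tempering destroys this weak evidence. Theorem 3 applies the lower bound argument to the Gibbs sampler of CBM, for orthonormal designs with $p$ a large power of $s$ and $q$.

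## 2 A multitask learner with a narrow slab

### 2.1 Model and prior specification

We observe
$$Y=XC+E,\qquad Y\in\mathbb R^{n\times q},\quad X\in\mathbb R^{n\times p},\quad p\ge3.$$
Write $c_j$ for the $j$th row of $C$, $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms. For $T\subset\{1,\dots,p\}$, let $X_T$ consist of the columns in $T$, and let $P_T$ be the projection onto their span. Let $C_T$ be $C$ with the rows outside $T$ set to zero.

We take the error covariance to be known and, after whitening, equal to $I_q$. Whitening changes neither the rank nor the row support. For a prior $\Pi$ and $\alpha\in[1/2,1]$, the fractional posterior is
$$\Pi_\alpha(dC\mid Y)\propto\exp(-\alpha\|Y-XC\|_F^2/2)\,\Pi(dC).$$
The standard posterior is the case $\alpha=1$.

Our prior has an integer hyperparameter $K$ and a hyperparameter $\rho\ge1$. It first draws a model from
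$$\Pi(T)\propto p^{-\rho|T|}\,1(|T|\le K).\tag{2}$$
Given $T$, the rows of $C$ outside $T$ vanish, and the columns of $XC$ are independent $\mathrm N(0,gP_T)$ with
$$g=\{(\log p)/q\}^{1/2}.$$
This is Zellner's prior with an unusually small $g$. Its purpose is to find the predictors. Their effects and the rank are estimated afterwards.

## 3 Posterior computation

Integrating out $C$ gives
$$\Pi_\alpha(T\mid Y)\propto e^{\beta F(T)},\qquad F(T)=\|P_TY\|_F^2-(q+\gamma)|T|,\tag{3}$$
where
$$\beta=\frac{\alpha^2g}{2(1+\alpha g)},\qquad \beta(q+\gamma)=\frac q2\log(1+\alpha g)+\rho\log p.$$
Define
$$\phi_\alpha=(1-\alpha)q+(q\log p)^{1/2}+\log p.$$
We have $2\phi_1\le(\log p)/\beta\le8\phi_1$, and $x\le(1+x)\log(1+x)\le x+x^2/2$ for $x\ge0$. Hence
$$\beta\le1/2,\qquad \beta\gamma\ge\rho\log p,\qquad 2\rho\phi_1\le\gamma\le9\rho\phi_\alpha.\tag{4}$$

The neighbours of $T$ are the models of size at most $K$ obtained by one addition, one deletion or one swap. There are at most $p^2$ of them. Start at $T_0=\emptyset$ and repeat the following steps.

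**Step 1.** Propose each neighbour $T'$ of the current model $T$ with probability $1/(2p^2)$. With the remaining probability, stay at $T$.

**Step 2.** Accept the proposal with probability $\min[1,e^{\beta\{F(T')-F(T)\}}]$.

Each iteration needs at most one least squares fit. We run $N=\lceil p^3(1+\|Y\|_F^2)\rceil$ iterations, a polynomial number when the signal is polynomially bounded. Neither this count nor the constants below have been optimized.

### 3.1 Post processing for variable selection and rank estimation

Let $\widehat T$ be chosen uniformly from $T_0,\dots,T_{N-1}$. In the singular value decomposition of $P_{\widehat T}Y$, keep the terms whose singular values exceed
$$\omega=2(q^{1/2}+|\widehat T|^{1/2}+2).$$
Let $\widehat r$ be their number. Define $\widehat C$ as the matrix with rows supported on $\widehat T$ for which $X\widehat C$ is their sum.

## 4 Concentration results

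Let $C_0$ be the true coefficient matrix and $S$ the set of its nonzero rows. We work under the following conditions.

**Assumption 1** (Errors). The entries of $E$ are independent $\mathrm N(0,1)$.

**Assumption 2** (True coefficient matrix). We have $|S|\le s$ and $\mathrm{rank}(C_0)\le r$, where $1\le r\le\min(s,q)$ and $s\le p$.

**Assumption 3** (Design matrix). For some $\kappa\in(0,1]$, the eigenvalues of $X_T^{\mathrm T}X_T$ lie in $[\kappa,1]$ whenever $|T|\le2K$.

**Assumption 4** (Hyperparameters). We have $K\ge17s/\kappa^3$ and $\rho\ge300/\kappa^4$.

The upper limit in Assumption 3 is a normalization, since the fitted values depend on $X$ only through projections. After rescaling, the assumption holds with high probability for independent Gaussian rows with a well conditioned covariance, provided $n$ is a large multiple of $K\log p$. It is stronger than the design condition of CBM, but some condition of this kind is expected for polynomial-time sparse estimation even when $q=1$ (Zhang et al., 2014). Assumption 4 requires an upper bound on $s$, which does not enter the rate. The procedure does not use $r$.

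**Theorem 1.** *Suppose Assumptions 1–4 hold and $\alpha\in[1/2,1]$. There is a constant $c$, depending only on $\kappa$ and $\rho$, such that the following statements hold with probability at least $1-12/p$ over the data and the algorithm.*

*(i) The selected model has $|\widehat T|\le cs$, and*
$$\|X\widehat C-XC_0\|_F^2\le c\{r(q+s)+s\phi_\alpha\}.$$

*(ii) If $|c_{0j}|^2>c\phi_\alpha$ for all $j\in S$, then $\widehat T=S$.*

*In case (ii), suppose also that every nonzero singular value of $XC_0$ exceeds $4(q^{1/2}+|S|^{1/2}+2)$. Then $\widehat r=\mathrm{rank}(C_0)$, except on a further event of probability at most $e^{-(q+|S|)/2}$.*

All theorems are proved in the Appendix. At $\alpha=1$, each relevant predictor costs $r+(q\log p)^{1/2}+\log p$, against $q+\log p$ for the group lasso. The rate equals (1) up to logarithms when $s\le rq^{1/2}$. For orthonormal designs, the scale $(q\log p)^{1/2}$ is familiar from diagonal thresholding in sparse principal component analysis (Johnstone & Lu, 2009). Theorem 1 attains it with correlated predictors and no irrepresentability condition.

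The proof does not bound the mixing time. We show that every inaccurate model has a much more probable neighbour, adapting the stepwise arguments of Zhang (2011) and Yang et al. (2016). The new point is to average the centred gains over all relevant moves before taking a union bound, which keeps the noise per move at order $\phi_1$. A local stationarity argument, following the idea of Liu et al. (2024), then shows that the chain rarely occupies an inaccurate model.

### 4.1 Fractional and standard posteriors

The term $(1-\alpha)q$ is not peculiar to our prior. In this subsection we take $X^{\mathrm T}X=I_p$ and
$$C_0=u^{1/2}1_Sv^{\mathrm T},\qquad |S|=s,\quad |v|=1,\tag{5}$$
where $1_S$ is the indicator vector of $S$. This matrix has rank one, and each nonzero row has squared norm $u$.

Consider a trial value $x$ for a single relevant row. Averaged over the noise, its tempered likelihood ratio against zero is
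$$\exp\{\alpha u^{1/2}\langle v,x\rangle-\alpha(1-\alpha)|x|^2/2\}.$$
Averaging also over the unknown direction $v$ reduces the first term in the exponent to at most $\alpha^2u|x|^2/(2q)$. If $u<(1-\alpha)q$, the second term dominates for every $x$, so no choice of slab helps. The next theorem turns this calculation into a lower bound.

By a *variable selection prior* we mean any distribution on $(T,C)$, possibly with auxiliary variables, under which $C=C_T$. It may impose low rank, and its rows may be dependent. An *$m$-local sampler* is a Markov chain with three properties:

- It starts from the prior conditioned on $T=\emptyset$.
- Each transition preserves $\Pi_\alpha(\cdot\mid Y)$.
- Each transition adds at most $m$ predictors to $T$.

The transitions may be nonreversible and may use the data in any way. A chain on $T$ alone, as in §3, is covered by appending a conditional draw of $C$ to each iteration. Put
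$$u_\alpha(m)=\max\left\{\frac{(1-\alpha)q}{2m},\ \left(\frac{q}{32m\log p}\right)^{1/2}\right\}.$$

**Theorem 2.** *Suppose Assumption 1 holds, $X^{\mathrm T}X=I_p$, $\alpha\in[1/2,1]$, $1\le m\le s$ and $1\le u\le u_\alpha(m)$. Let $\Pi$ be a variable selection prior with*
$$\pi_0=\Pi(T=\emptyset)>0,\qquad \Pi\{|T|>mp/(55s)\}\le e^{-3m}.$$
*For every $m$-local sampler and every $N$, there is a matrix (5) for which the following statements hold with probability at least $1-3Ne^{-m}/\pi_0-2/p$.*

*(i) Each of the first $N$ models contains fewer than $m$ members of $S$. Every estimate supported on one of these models therefore has squared error at least $(s-m)u$.*

*(ii) If $s^2u\ge2048m^2(q+\log p)$, every convex combination of the first $N$ draws of $C$ has squared error at least $su/2$.*

Take $m=\lceil(\log p)^2\rceil$, $s\ge2m$ and $q\ge32m\log p$. Let $N$ and $1/\pi_0$ be polynomial in $p$, and let the prior exclude models larger than $p/s$. The probability in Theorem 2 then tends to one, and the error in (i) is of order at least $s\phi_\alpha/(\log p)^2$. The prior (2) belongs to this class when $17s\le K\le p/s$.

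In this setting, Theorems 1 and 2 identify $(1-\alpha)q+q^{1/2}$, up to logarithms, as the squared row norm at which a local sampler can begin to find the predictors. Tempering leaves this threshold unchanged only when $1-\alpha$ is at most about $q^{-1/2}$. For fixed $\alpha<1$, the worst-case error is that of the group lasso up to logarithms, even though the truth has rank one.

A continuous shrinkage prior has no empty model, but its local scales create a similar bottleneck. The prior of CBM sets $C=BA^{\mathrm T}$, where $A$ is a $q\times q$ standard Gaussian matrix and $B$ is $p\times q$ with entries $b_{jh}=\tau_h\lambda_{jh}\xi_{jh}$. The $\tau_h$ and $\lambda_{jh}$ are standard half-Cauchy, the $\xi_{jh}$ are standard normal, and all these variables are independent. Their sampler updates $B$, $A$, $\lambda$ and $\tau$ in turn, using slice steps for the scales. We hold the error covariance at $I_q$.

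**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Suppose Assumption 1 holds, $X^{\mathrm T}X=I_p$, $\alpha\in[1/2,1]$, and $p\to\infty$ with $s,q\le p^{1/20}$. Let the integer $m\ge1$ and the number $u$ satisfy*
$$1\le u\le u_\alpha(m),\qquad su\ge c_0(s+q)\log p.$$
*Then there is a matrix (5) for which, with probability tending to one, the sampler of CBM for $\Pi_\alpha(\cdot\mid Y)$ is at total variation distance more than $1/4$ from its target after $\lfloor p^{m/4}\rfloor$ sweeps, from some starting state.*

For example, take $s=q$, $p=q^{20}$, $m=\lceil q^{1/4}\rceil$ and $u=u_\alpha(m)$. The mixing time is then at least exponential in $q^{1/4}$ for every $\alpha\in[1/2,1]$. For fixed $\alpha<1$, the squared row norm $u$ is of order $q^{3/4}$. On the same data, the chain of §3 with $\alpha=1$ recovers $S$ exactly in polynomial time.

These lower bounds do not cover warm starts or arbitrary functions of the whole trajectory. Theorem 2 also gives no information for priors with $\pi_0<e^{-m}$, or for chains that add more than $m$ predictors at once.

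### 4.2 Polynomial-time estimators

At $\alpha=1$, a gap remains between Theorem 1 and (1). Under the following conjecture of Brennan & Bresler (2020, Conjecture 2.3), we can determine how much of it any efficient method could close.

**Conjecture** (Bipartite planted clique). Let $d$ and $q$ be bounded by powers of each other, and let $k=o(d^{1/2})$ and $l=o(q^{1/2})$. Under the null hypothesis, a $d\times q$ matrix has independent Bernoulli$(1/2)$ entries. Under the alternative, the entries of a uniformly chosen $k\times l$ submatrix are set to one. No randomized polynomial-time test has type I and type II errors whose sum is bounded by a constant less than one for all large $d$.

As is customary in such reductions, algorithms may use real arithmetic and Gaussian random numbers. Let $\mathcal C$ be the set of matrices that satisfy Assumption 2 and have $\|C_0\|_F\le pq$. Put
$$d=\min(n,p),\qquad \psi=r(q+s)+q^{1/2}\min(s,\,rd^{1/2}).$$

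**Theorem 4.** *Let $p\to\infty$, with $n,p,q$ bounded by fixed powers of one another. Suppose Assumptions 1–4 hold with $\kappa$ and $\rho$ fixed, and that $(X,s,r)$ can be generated in polynomial time.*

*(i) Some polynomial-time estimator has squared prediction error $O(\psi\log p)$ with probability tending to one, uniformly over $\mathcal C$. If $s\le rd^{1/2}$, the estimator of §3 with $\alpha=1$ does so.*

*(ii) Suppose the conjecture holds and the first $d$ columns of $X$ have bounded operator norm. Then no randomized polynomial-time estimator has squared prediction error at most $\psi/(\log p)^6$ with probability at least $1/2$ for every $C_0\in\mathcal C$ and all large $p$.*

The Gaussian designs mentioned above also satisfy the operator norm bound with high probability. Under the conditions of (ii), whenever $\psi$ exceeds (1) by a power of $p$, no posterior that concentrates uniformly at the minimax rate can be sampled in polynomial time.

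The gap is related to the one found by Berthet & Rigollet (2013) in sparse principal component analysis. Our reduction uses the Gaussianization and cloning devices of Ma & Wu (2015) and Brennan et al. (2018). It obtains the dependence on $r$ by hiding one unknown biclique among $r-1$ simulated ones. For $s>rd^{1/2}$, part (i) first projects the responses, as in Cai et al. (2013) and Ma et al. (2020).

## Appendix

Lemmas S1–S4 and the Gaussian inequalities (G1)–(G3) are in the supplementary material. We write $\Theta=XC_0$ and $R(T)=\|(I-P_T)\Theta\|_F^2$. The letters $c,c'$ denote positive constants that may change between occurrences.

### Proof of Theorem 1

Define
$$\mathcal G=\{T:\ R(T)\le16\gamma|S\setminus T|/\kappa,\ \ |T\setminus S|\le129|S\setminus T|/\kappa^3\}.$$
By Lemma S1, with probability at least $1-3/p$, every model $T\notin\mathcal G$ has a neighbour $f(T)$ with $F\{f(T)\}\ge F(T)+\gamma/2$. By (4), this move multiplies the posterior probability by at least $p^{\rho/2}\ge p^4$. The map $f$ is at most $p^2$-to-one. Moreover,
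$$\log\frac1{\Pi_\alpha(\emptyset\mid Y)}\le\beta\|Y\|_F^2+\log\sum_Tp^{-\rho|T|}\le\|Y\|_F^2+1.$$
Lemma S2 now shows that $\widehat T\in\mathcal G$, except with conditional probability $8/p+2/p^2$.

Fix $T$, and put $D=|T\triangle S|$ and $t=q^{1/2}+|T|^{1/2}+2$. By (G2), $\|P_TE\|_2\le t$ with probability at least $1/2$. By (G3), except with probability $p^{-3(D+1)}$,
$$P_TE=E_1+E_2,\qquad \|E_1\|_2\le t,\quad \|E_2\|_F^2\le6(D+1)\log p.$$
At most $p^D$ models have a given value of $D$. Thus such a decomposition exists for every $T$, except with probability $2/p^3$. The exceptional probabilities so far add up to at most $12/p$.

Take $T=\widehat T$. Then $P_TY=\Theta+E_1+\Delta$, where $\Delta=E_2-(I-P_T)\Theta$. The matrix $X\widehat C$ minimizes $\|P_TY-M\|_F^2+4t^2\,\mathrm{rank}(M)$ over all $M$. Comparing with $M=\Theta$ and writing $e=\|X\widehat C-\Theta\|_F$, we obtain
$$e^2\le2t(r+\widehat r)^{1/2}e+2\|\Delta\|_Fe+4t^2(r-\widehat r)\le e^2/2+8t^2r+4\|\Delta\|_F^2.$$
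Therefore
$$e^2\le16t^2r+16R(T)+96(D+1)\log p.$$
On $\mathcal G$, both $|T|$ and $D$ are at most $130s/\kappa^3$, and $R(T)\le16\gamma s/\kappa$. Together with (4), this proves (i).

By (S.1), $R(T)\ge\kappa\sum_{j\in S\setminus T}|c_{0j}|^2$. If every nonzero row has squared norm above $16\gamma/\kappa^2$, then $T\in\mathcal G$ forces $S\setminus T=\emptyset$, and hence $T=S$. This proves (ii). Finally, (G2) gives $\|P_SE\|_2\le\omega$ except with probability $e^{-(q+|S|)/2}$. Weyl's inequality yields the assertion about $\widehat r$. ∎

### Proof of Theorem 2

Draw $S$ uniformly among sets of size $s$, and independently draw $v$ uniformly on the sphere. It suffices to prove the probability bound averaged over this choice. Let $Z=X^{\mathrm T}Y$, with rows $z_j$, and put
$$L(C)=\exp(\langle Z,C\rangle-\|C\|_F^2/2).$$
This likelihood ratio factorizes over rows. For fixed $C$, the factors of $L(C)^\alpha$ belonging to rows outside $S$ are independent and have mean at most one.

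The initial law is $\Pi_\alpha(\cdot\mid Y,T=\emptyset)$, because $L=1$ when $T=\emptyset$. It is dominated by $\Pi_\alpha(\cdot\mid Y)/\Pi_\alpha(T=\emptyset\mid Y)$, and invariance preserves this domination. For every set $\mathcal F$ of states,
$$\mathrm{pr}(\text{the chain visits }\mathcal F\text{ at a time }1,\dots,N\mid Y,S,v)\le\frac N{\pi_0}\int_{\mathcal F}L^\alpha\,d\Pi.\tag{6}$$

The first state with $|T\cap S|\ge m$ lies in $\mathcal F_1=\{m\le|T\cap S|<2m\}$. For fixed $T$ with $|T|\le mp/(55s)$,
$$\mathrm{pr}(|T\cap S|\ge m)\le\binom{|T|}m(s/p)^m\le(e/55)^m\le e^{-3m}.$$
Let $\mathcal A$ be the event of Lemma S3. Applying that lemma conditionally on $S$ and using Fubini's theorem gives
$$\mathbb E\Big(1_{\mathcal A}\int_{\mathcal F_1}L^\alpha\,d\Pi\Big)\le e^{2m}(e^{-3m}+e^{-3m})=2e^{-m}.\tag{7}$$

For (ii), let $\mathcal F_2=\{|T\cap S|<m,\ \langle C_0,C\rangle>su/4\}$. Let $\mathcal A'$ be the event that $|z_j|^2\le8(q+\log p)$ for all $j\in S$. Since $u\le q$, (G2) gives $\mathrm{pr}(\mathcal A')\ge1-1/p$.

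Take a state in $\mathcal F_2$ and put $J=T\cap S$. On $\mathcal A'$, the Cauchy–Schwarz inequality and the condition in (ii) give
$$\|C_J\|_F^2\ge\frac{s^2u}{16m}\ge128m(q+\log p)\ge16\|Z_J\|_F^2.$$
Hence $L(C_J)^\alpha\le\exp(-\|C_J\|_F^2/8)\le e^{-m}$. Since $L(C)=L(C_J)L(C_{S^c})$,
$$\mathbb E\Big(1_{\mathcal A'}\int_{\mathcal F_2}L^\alpha\,d\Pi\Big)\le e^{-m}.\tag{8}$$

By (6)–(8), with the stated probability the chain avoids $\mathcal F_1$, and also $\mathcal F_2$ under the condition in (ii). Part (i) follows at once. In case (ii), every convex combination $\overline C$ of the draws has $\langle C_0,\overline C\rangle\le su/4$. Thus $\|\overline C-C_0\|_F^2\ge su-su/2$. ∎

### Proof of Theorem 3

Fix $S$, draw $v$ uniformly, and define $Z$ and $L$ as above. It again suffices to average over $v$. The hypotheses imply $m,u\le q$. The event $\mathcal B=\{\max_j|z_j|\le p^{1/30}\}$ therefore has probability tending to one. On it, $\|Z\|_F\le p$ and $\|Z_S\|_F^2\le p^{7/60}$.

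On the space of states $(A,B,\lambda,\tau)$, define
$$d\nu=D_0^{-1}L(C_{S^c})^\alpha\,d\Pi,\qquad dw=L(C_S)^\alpha\,d\nu,$$
where $D_0$ makes $\nu$ a probability measure. The target is $w$ normalized. The measure $\nu$ is independent of $(v,Z_S)$, and under it the variables $(\lambda_{jh})_{j\in S}$ keep their prior law. Since $\mathbb ED_0\le1$, we have $D_0\le p$ with probability tending to one. On $\mathcal B$, Lemma S4 gives $D_0\ge e^{-c(s+q)\log p}$.

**Step 1: the global scales are small.** Let $a_h$ be the $h$th column of $A$, and set
$$\mathcal H=\Big\{\max_h\tau_h|a_h|\le p^{-3/4},\ \max_{j,h}|\xi_{jh}|\le p^{1/16}\Big\},\qquad \mathcal R=\Big\{\max_{j\notin S}|c_j|\le p^{1/16}\Big\}.$$
Under the prior, the rows are independent given $(A,\tau)$. Suppose $\tau_h|a_h|>p^{-3/4}$. Whenever $\lambda_{jh}>p^{13/16}$, the component of $c_j$ along $a_h$ is conditionally centred normal with standard deviation above $p^{1/16}$. Each row thus has norm above $p^{1/16}$ with probability at least $cp^{-13/16}$. It follows that
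$$\Pi(\mathcal H^c\cap\mathcal R)\le\exp(-cp^{3/16})+2pq\exp(-p^{1/8}/2).$$
For a state outside $\mathcal R$, one row factor of $L(C_{S^c})^\alpha$ is at most $\exp(-p^{1/8}/8)$ on $\mathcal B$. The other factors have mean at most one. Hence
$$\mathbb E\{1_{\mathcal B}D_0\,\nu(\mathcal H^c)\}\le\exp(-cp^{1/8}).$$
Now use Markov's inequality, the lower bound on $D_0$, and $L(C_S)^\alpha\le\exp(\|Z_S\|_F^2/2)$. With probability tending to one,
$$\nu(\mathcal H^c)+w(\mathcal H^c)\le\exp(-c'p^{1/8}).\tag{9}$$

**Step 2: a set that is hard to leave.** Put
$$J=\{j\in S:\max_h\lambda_{jh}>p^{1/2}\},\qquad \mathcal W=\{|J|<m\}.$$
Under $\nu$, the members of $S$ belong to $J$ independently, each with probability at most $qp^{-1/2}$. Therefore
$$\nu(J\ne\emptyset)\le p^{-2/5},\qquad \nu(\mathcal W^c)\le p^{-2m/5}.\tag{10}$$
On $\mathcal H$, rows in $S\setminus J$ have $|c_j|\le qp^{-3/16}$. On $\mathcal B$, their total contribution to $\log L$ is $O(sq\,p^{1/30-3/16})=o(1)$. Thus $L(C_S)^\alpha$ is within a factor two of $L(C_J)^\alpha$ on $\mathcal H$. In particular, (9) and (10) give $w(\mathcal W)\ge1/4$.

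Only the update of $\lambda$ can leave $\mathcal W$. Let $\chi(x)$ be the probability that this update sends state $x$ into $\mathcal W^c$. The update does not involve the data, and it preserves the prior conditional law of $\lambda$ given $(A,B,\tau)$. It therefore preserves $\nu$, so $\int\chi\,d\nu=\nu(\mathcal W^c)$. Lemma S3 and the independence of $\nu$ and $Z_S$ give
$$\mathbb E\Big(1_{\mathcal A\cap\mathcal B}\int_{\mathcal W\cap\mathcal H}\chi\,dw\Big)\le2e^{2m}p^{-2m/5},\qquad \mathbb E\{1_{\mathcal A\cap\mathcal B}\,w(\mathcal W\cap\mathcal H)\}\le2e^{2m}.$$
Combine these bounds with Markov's inequality and (9), noting that $m\log p=o(p^{1/8})$. With probability tending to one,
$$\int_{\mathcal W}\chi\,dw\le2p^{-m/3},\qquad 1/4\le w(\mathcal W)\le p^m.\tag{11}$$

**Step 3: this set has small posterior probability.** The variable $\log L(C_0)$ is $\mathrm N(su/2,su)$, so it exceeds $su/4$ with probability tending to one. On $\mathcal B$, the function $\log L$ differs from $\log L(C_0)$ by at most three on the ball of radius $1/p$ around $C_0$. By Lemma S4 and $D_0\le p$, the total mass of $w$ is at least
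$$\exp\{su/8-c(s+q)\log p\}.$$
If $c_0$ is large enough, (11) gives $\Pi_\alpha(\mathcal W\mid Y)\le1/2$.

Start the chain from the target conditioned on $\mathcal W$. By invariance, its law is dominated by $w/w(\mathcal W)$ after every update. By (11), any given sweep exits $\mathcal W$ with probability at most $8p^{-m/3}$. After $\lfloor p^{m/4}\rfloor$ sweeps, the chain is still in $\mathcal W$ with probability $1-o(1)$. Some deterministic start does at least as badly, which proves the theorem. ∎

### Proof of Theorem 4

We use the following cloning device. If $Y=\Theta+E$ and $E'$ is an independent copy of $E$, then $(Y\pm E')/\sqrt2$ are independent, with mean $\Theta/\sqrt2$ and standard Gaussian noise.

**Part (i).** The case $s\le rd^{1/2}$ follows from Theorem 1. Otherwise clone $Y$ into $Y_1,Y_2$, with mean $\Theta'=\Theta/\sqrt2$. Let $P$ project onto the column space of $X$, which has dimension $d'\le d$. Let the columns of $V$ be the leading $r$ eigenvectors of $Y_1^{\mathrm T}PY_1$.

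Put $q'=q+\log p$ and $\zeta=c\{(dq')^{1/2}+q'\}$. Apply (G2) to the noise projected on the column spaces of $X$ and of $\Theta$. With probability tending to one, for all unit vectors $x$,
$$\big|\,|PY_1x|^2-d'-|\Theta'x|^2\big|\le|\Theta'x|^2/2+\zeta.$$
The kernel of $\Theta'$ has codimension at most $r$. By the Courant–Fischer theorem, all eigenvalues after the first $r$ are at most $d'+\zeta$. Hence $|\Theta'x|^2\le4\zeta$ for unit $x$ orthogonal to $V$, and
$$\|\Theta'(I-VV^{\mathrm T})\|_F^2\le4r\zeta.$$

Conditionally on $Y_1$, apply Theorem 1 with $\alpha=1$ to the $r$ responses $Y_2V$. This estimates $\Theta'V$ with squared error $O(rs+s\log p)$. Multiplying the estimate by $\sqrt2V^{\mathrm T}$ gives total error $O(rs+s\log p+r\zeta)=O(\psi\log p)$.

**Part (ii).** Suppose such an estimator exists. First assume that
$$q^{1/2}\min(s,rd^{1/2})\le r(q+s)(\log p)^5\tag{12}$$
for infinitely many $p$. Along these values, the claimed error is $o\{r(q+s)\}$.

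The means allowed by Assumption 2 include a linear space of dimension $h=r\max(q,s)$, obtained by using either $r$ rows, or $s$ rows and $r$ columns. Put a standard Gaussian prior on this space. It respects the norm bound in $\mathcal C$ with probability tending to one, and its posterior has covariance $I_h/2$. Every ball of squared radius $o(h)$ has posterior probability $o(1)$, a contradiction. So (12) fails for all large $p$.

Set
$$\delta=1/\log p,\quad k=\lfloor\min(s/r,\delta d^{1/2})\rfloor,\quad l=\lfloor\delta q^{1/2}\rfloor,\quad H=\delta^2kl/2.$$
The failure of (12) implies
$$rH\ge\frac{\psi}{16(\log p)^4},\qquad H/r\to\infty.\tag{13}$$

Take an instance of the bipartite problem with these parameters, and let $\varphi$ be the standard normal density. Replace each one by a $\mathrm N(\delta,1)$ variable. Replace each zero by a variable with density proportional to $\{2\varphi(x)-\varphi(x-\delta)\}_+$, drawn by rejection from $\varphi$. The negative part of the expression in braces has mass at most $e^{-c/\delta^2}$. Up to total variation $o(1)$, the new matrix is therefore standard Gaussian, with mean $\delta$ added on the planted submatrix under the alternative.

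Clone this matrix into $Z_+$ and $Z_-$. Under the alternative, their mean is $C_1=2^{-1/2}\delta\,1_I1_J^{\mathrm T}$, where $I$ and $J$ are uniform sets of sizes $k$ and $l$. Note that $\|C_1\|_F^2=H$. Generate independent matrices $C_2,\dots,C_r$ from the same distribution.

Let $M\ge1$ bound the operator norm of the first $d$ columns of $X$, and let $\overline X$ be those columns divided by $M$. With fresh Gaussian noise $E'$, form
$$Y=\overline X(Z_++C_2+\dots+C_r)+(I-\overline X\,\overline X^{\mathrm T})^{1/2}E'.$$
Under the alternative, this is our model with $\Theta=\overline X\sum_iC_i$ and a coefficient matrix in $\mathcal C$. The $C_i$ have nonnegative entries and together occupy at most $s$ rows. Assumption 3 thus gives $\|\Theta\|_F^2\ge\kappa rH/M^2$.

By (13), the estimated mean $\widehat\Theta$ satisfies $\|\widehat\Theta-\Theta\|_F\le\|\Theta\|_F/2$ with probability at least $1/2$. Put $U=\overline X^{\mathrm T}\widehat\Theta/\|\widehat\Theta\|_F$, with $U=0$ if $\widehat\Theta=0$, and let $\zeta_i=\langle U,C_i\rangle$. Then $\|U\|_F\le1$, and $\sum_i\zeta_i\ge\|\Theta\|_F/2$ when the estimator succeeds. The $\zeta_i$ are exchangeable, because the estimator sees the $C_i$ only through their sum. Consequently, for a constant $c_1>0$,
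$$\mathbb E(\zeta_1)_+\ge c_1(H/r)^{1/2}.$$

The sum $\sum_i\zeta_i^2$ is at most the operator norm of the Gram matrix of the $C_i$. Its diagonal entries equal $H$. For two independent row sets, $\mathbb E|I\cap I'|^2\le k^2/d+k^4/d^2\le2$, and likewise for columns. Each off-diagonal entry therefore has second moment at most $\delta^4$. Bounding the off-diagonal part by its Frobenius norm gives
$$r\,\mathbb E\zeta_1^2\le H+r\delta^2\le2H.$$
The Paley–Zygmund inequality now yields
$$\mathrm{pr}\{\zeta_1\ge(c_1/2)(H/r)^{1/2}\}\ge c_1^2/8.$$

Reject the null when $\langle U,Z_-\rangle>(c_1/4)(H/r)^{1/2}$. Conditionally on $U$ and $C_1$, this statistic is normal with variance at most one. Its mean is zero under the null and $\zeta_1$ under the alternative. By (13), the type I error tends to zero and the power is at least $c_1^2/8-o(1)$. This contradicts the conjecture. ∎

## Supplementary material

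### Convention

We use three standard inequalities.

**(G1)** For weights $w_i\ge0$ and independent standard normal $\xi_i$, each of the two events
$$\pm\sum_iw_i(\xi_i^2-1)>2\Big(x\sum_iw_i^2\Big)^{1/2}+2x\max_iw_i$$
has probability at most $e^{-x}$ (Laurent & Massart, 2000).

**(G2)** The largest singular value of a standard Gaussian $k\times l$ matrix exceeds $k^{1/2}+l^{1/2}+t$ with probability at most $e^{-t^2/2}$. For $k\ge l$, the same bound holds for the event that the smallest is below $k^{1/2}-l^{1/2}-t$ (Davidson & Szarek, 2001).

**(G3)** If a set has standard Gaussian measure at least $1/2$, a standard Gaussian vector is at distance more than $t$ from it with probability at most $e^{-t^2/2}$.

### S.1 Local moves

**Lemma S1.** *Under Assumptions 1–4, with probability at least $1-3/p$, every $T\notin\mathcal G$ with $|T|\le K$ has a neighbour $T'$ with $F(T')\ge F(T)+\gamma/2$.*

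*Proof.* Fix $T\ne S$ with $|T|\le K+1$. Write $a=|S\setminus T|$, $b=|T\setminus S|$, $D=a+b$ and $R=R(T)$. Since $|T\cup S|\le2K$, Assumption 3 applies to $T\cup S$.

For $j\in S\setminus T$, let $e_j$ be the unit vector along $(I-P_T)X_j$. Adding $j$ increases $\|P_TY\|_F^2$ by $G_j^+(T)=|Y^{\mathrm T}e_j|^2$. The Gram matrix of the vectors $(I-P_T)X_j$ is a Schur complement of $X_{T\cup S}^{\mathrm T}X_{T\cup S}$, so its eigenvalues lie in $[\kappa,1]$. In particular,
$$R\ge\kappa\sum_{j\in S\setminus T}|c_{0j}|^2.\tag{S.1}$$
It also follows that the nonzero eigenvalues of $W_+=\sum_je_je_j^{\mathrm T}$ lie in $[\kappa,1/\kappa]$. The range of $W_+$ contains the columns of $(I-P_T)\Theta$ and is orthogonal to that of $P_T$. Hence $\mathrm{tr}(\Theta^{\mathrm T}W_+\Theta)\ge\kappa R$.

For $k\in T\setminus S$, let $f_k$ be the unit vector along $(I-P_{T\setminus\{k\}})X_k$. Deleting $k$ decreases $\|P_TY\|_F^2$ by $G_k^-(T)=|Y^{\mathrm T}f_k|^2$. The $f_k$ are normalized columns of $X_T(X_T^{\mathrm T}X_T)^{-1}$, whose Gram matrix has eigenvalues in $[1,1/\kappa]$. Thus $W_-=\sum_kf_kf_k^{\mathrm T}$ has $\|W_-\|_2\le1/\kappa$. Each $f_k$ is orthogonal to $X_{T\cap S}$, so (S.1) gives
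$$\mathrm{tr}(\Theta^{\mathrm T}W_-\Theta)\le\kappa^{-1}\sum_{j\in S\setminus T}|c_{0j}|^2\le R/\kappa^2.$$

Let $W$ be either matrix, and put $\Gamma=\mathrm{tr}(\Theta^{\mathrm T}W\Theta)$. Then $\|W\|_F^2\le D/\kappa$ and $\|W\Theta\|_F^2\le\Gamma/\kappa$. Apply (G1) to the quadratic noise term and a normal tail bound to the linear term. Except with probability $4e^{-x}$,
$$\begin{aligned}
|\mathrm{tr}(Y^{\mathrm T}WY)-q\,\mathrm{tr}\,W-\Gamma|&\le2(qDx/\kappa)^{1/2}+2x/\kappa+2(2\Gamma x/\kappa)^{1/2}\\
&\le\Gamma/2+2(qDx/\kappa)^{1/2}+6x/\kappa.
\end{aligned}$$
Take $x=3D\log p$. The union bound over both matrices and all $T$ costs at most $8\sum_{D\ge1}p^{-2D}\le3/p$. On the remaining event, with $\eta=18\phi_1/\kappa$,
$$\sum_{j\in S\setminus T}\{G_j^+(T)-q\}\ge\kappa R/2-\eta D,\tag{S.2}$$
$$\sum_{k\in T\setminus S}\{G_k^-(T)-q\}\le2R/\kappa^2+\eta D.\tag{S.3}$$
By (4) and Assumption 4, $\eta\le\kappa^3\gamma/32$.

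Now suppose that $T\ne S$, $|T|\le K$, and no neighbour improves $F$ by $\gamma/2$. We show that $T\in\mathcal G$. Every deletion has $G_k^-(T)-q>\gamma/2$, so (S.3) gives
$$\gamma b\le8R/\kappa^2+\gamma a.\tag{S.4}$$
If $a=0$, then $R=0$ and so $b=0$, contrary to $T\ne S$. Hence $a\ge1$. We claim that
$$\sum_{j\in S\setminus T}\{G_j^+(T)-q\}\le3\gamma a/2+\kappa R/8.\tag{S.5}$$
If $|T|<K$, additions are allowed, so each summand is below $3\gamma/2$ and the claim holds.

If $|T|=K$, then $b\ge K-s\ge16a/\kappa^3$. Choose $j$ to maximize $G_j^+(T)$, and apply (S.3) to $T\cup\{j\}$, which has no larger $R$ or $D$. Some $k\in T\setminus S$ satisfies
$$G_k^-(T\cup\{j\})-q\le2R/(\kappa^2b)+2\eta.$$
Swapping $k$ for $j$ changes $F$ by $G_j^+(T)-G_k^-(T\cup\{j\})$, which is less than $\gamma/2$. Therefore $G_j^+(T)-q\le\gamma+2R/(\kappa^2b)$. Multiplying by $a$ proves (S.5) in this case too.

By (S.4), $\eta D\le\kappa R/4+\gamma a/16$. Combining this with (S.2) and (S.5) gives $\kappa R/8\le2\gamma a$, that is, $R\le16\gamma a/\kappa$. Then (S.4) gives $b\le129a/\kappa^3$. Hence $T\in\mathcal G$. ∎

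**Lemma S2.** *Let $Q$ be a transition matrix on a finite set, reversible with respect to a positive distribution $\pi$. Suppose that each $x\notin\mathcal G$ has a state $f(x)$ with $Q\{x,f(x)\}\ge p^{-2}$ and $\pi\{f(x)\}\ge p^4\pi(x)$, and that $f$ is at most $p^2$-to-one. Then the chain with transition matrix $(I+Q)/2$, started at $x_0$, satisfies*
$$\frac1N\sum_{t=0}^{N-1}\mathrm{pr}(x_t\notin\mathcal G)\le\frac{8p^2\log\{1/\pi(x_0)\}}N+\frac2{p^2}.$$

*Proof.* Let $h_t$ be the density of $x_t$ with respect to $\pi$. Put $\Phi(y)=y\log y$ and $\mathrm{Ent}_t=\sum_x\pi(x)\Phi\{h_t(x)\}$. The inequality $\Phi(1+y)+\Phi(1-y)\ge y^2$ for $|y|\le1$ implies
$$\frac{\Phi(a)+\Phi(b)}2-\Phi\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(a+b)}\ge\frac{(\sqrt a-\sqrt b)^2}4.$$
By reversibility, $h_{t+1}(x)=\sum_yQ(x,y)\{h_t(x)+h_t(y)\}/2$. Jensen's inequality then gives
$$\mathrm{Ent}_t-\mathrm{Ent}_{t+1}\ge\frac1{4p^2}\sum_{x\notin\mathcal G}\pi(x)\big[h_t(x)^{1/2}-h_t\{f(x)\}^{1/2}\big]^2.$$
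Since $a\le2(\sqrt a-\sqrt b)^2+2b$,
$$\mathrm{pr}(x_t\notin\mathcal G)\le8p^2(\mathrm{Ent}_t-\mathrm{Ent}_{t+1})+2\sum_{x\notin\mathcal G}\pi(x)h_t\{f(x)\}.$$
The last sum is at most $p^{-4}p^2$. Average over $t$, and use $\mathrm{Ent}_0=\log\{1/\pi(x_0)\}$ and $\mathrm{Ent}_N\ge0$. ∎

### S.2 Evidence carried by a few rows

**Lemma S3.** *Let $X^{\mathrm T}X=I_p$, fix $S$, and let $C_0$ be as in (5), with $v$ uniform on the sphere and $1\le u\le u_\alpha(m)$. There is an event $\mathcal A$, determined by $Z_S$ and of probability at least $1-1/p$, such that*
$$\mathbb E\{1_{\mathcal A}L(C)^\alpha\}\le e^{2m}$$
*for every fixed $C$ with at most $2m$ nonzero rows in $S$.*

*Proof.* Put $k=2m$, and let $J$ be the set of nonzero rows of $C$ in $S$. We use the bound $\mathbb E_ve^{\langle v,x\rangle}\le e^{|x|^2/(2q)}$ for the uniform law on the sphere.

First suppose $ku\le(1-\alpha)q$, and let $\mathcal A$ be the whole space. Integrating over the noise and then over $v$ gives
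$$\mathbb EL(C)^\alpha\le\exp\Big\{\frac{\alpha^2u}{2q}\Big|\sum_{j\in J}c_j\Big|^2-\frac{\alpha(1-\alpha)}2\|C\|_F^2\Big\}\le1,$$
because $|\sum_{j\in J}c_j|^2\le k\|C\|_F^2$.

Otherwise $ku^2\log p\le q/16$. For nonempty $I\subset S$, let $\Lambda_I$ be the density of $(z_j)_{j\in I}$, with $v$ integrated out, relative to pure noise. Put $\Lambda_\emptyset=1$. With $\bar z_I=|I|^{-1/2}\sum_{j\in I}z_j$, the same bound on the sphere gives
$$\log\Lambda_I\le\frac{|I|u}{2q}(|\bar z_I|^2-q).$$
Given $v$, the vector $\bar z_I$ is normal with identity covariance and a mean of squared norm $|I|u$. By (G1) and a normal tail bound,
$$|\bar z_I|^2-q\le2|I|u+2(qx)^{1/2}+4x$$
except with probability $2e^{-x}$.

Take $x=2k\log p$, and let $\mathcal A$ be the event that this inequality holds for all nonempty $I\subset S$ with $|I|\le k$. There are at most $p^k$ such sets, so $\mathrm{pr}(\mathcal A^c)\le2p^{-k}\le1/p$. On $\mathcal A$,
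$$\log\Lambda_I\le k\Big\{\frac{ku^2}q+\Big(\frac{2ku^2\log p}q\Big)^{1/2}+\frac{4ku\log p}q\Big\}\le k.$$
The variable $L(C)$ depends only on the rows of $Z$ in $J\cup S^c$. Their joint density relative to pure noise is $\Lambda_J$. Writing $\mathbb E_0$ for expectation under pure noise,
$$\mathbb E\{1_{\mathcal A}L(C)^\alpha\}\le\mathbb E_0\{\Lambda_J1(\Lambda_J\le e^k)L(C)^\alpha\}\le e^k\,\mathbb E_0L(C)^\alpha\le e^k.\qquad∎$$

### S.3 Prior concentration

The last lemma is a coarse form of the prior concentration argument of CBM.

**Lemma S4.** *Let $\Pi$ be the horseshoe factorization prior, and suppose $s,q\le p^{1/20}$. Let $C_*$ be either zero or a matrix (5) with $1\le u\le q$. For large $p$,*
$$\Pi(\|C-C_*\|_F\le1/p)\ge e^{-c(s+q)\log p}.$$

*Proof.* Let $B_*$ have first column $u^{1/2}1_S$ and all other columns zero. If $C_*=0$, take $B_*=0$ and any unit vector $v$. Put $\epsilon=p^{-4}$.

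The event that all $\tau_h$ lie in $[p^{-8},2p^{-8}]$ has probability at least $p^{-9q}$. Condition on such a $\tau$, so that the entries of $B$ are independent. Each entry exceeds $\epsilon$ in absolute value with probability at most $2p^{-4}$. Thus, with probability at least $1/2$, all entries whose target in $B_*$ is zero are within $\epsilon$ of it.

For each remaining entry, restrict $\tau_1\lambda_{j1}$ to $[u^{1/2},2u^{1/2}]$. This shows that $|b_{j1}-u^{1/2}|\le\epsilon$ has probability at least $c\epsilon\tau_1/u\ge p^{-13}$.

Independently, with probability at least $(c\epsilon)^q/2$, the first column of $A$ is within $\epsilon$ of $v$ in every coordinate, and the other columns have total Frobenius norm at most $2q$. On the intersection of these events,
$$\|C-C_*\|_F\le\epsilon(pq)^{1/2}(2q+2)+\epsilon(suq)^{1/2}\le1/p.$$
Multiplying the probabilities proves the lemma. ∎
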